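# A MULTIPLIER RULE FOR MULTIPLE INTEGRALS WITH NON-FLAT SIDE CONDITIONS

Claude

*Autonomous unpublished manuscript*

Goldstine [1] derived the multiplier rule for the problem of Bolza from an imbedding theorem in normed spaces. His argument, like those of Lusternik and Graves [2], requires that the linearized side conditions be solvable for every right-hand side. For ordinary differential equations this follows from a rank condition. For partial differential equations it does not, and the rule for multiple integrals has been available only in special situations. Among these are certain classes of double integrals [3], side conditions whose linearization has closed range, and restrictions of the gradient to a set with interior points [4]. Gromov's version of Nash's implicit function theorem [5, §2.3] supplies variations of a sufficiently smooth solution, provided the linearized equations have a differential right inverse there and at all neighboring maps. A minimizing map need not meet either requirement. For general equations the existence of multipliers is usually assumed, as in [6].

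We shall prove the rule without any hypothesis on the solvability of the linearized equations. The side conditions form an underdetermined system of the first order, in any number of variables, and the data and the minimizing map need only be of class $C^1$. The system must satisfy a pointwise condition which we call non-flatness. Where boundary values are prescribed, the boundary must be non-characteristic, except at points near which a two-sided form of non-flatness holds. We then obtain multipliers, which are measures, satisfying the Euler–Lagrange and transversality conditions and a Weierstrass condition. For $C^2$ data we obtain also the Clebsch condition and a condition on the second variation (Theorem 2).

Non-flatness may come from terms of arbitrarily high order. Consequently, for a generic smooth underdetermined system, the rule holds for every integrand and at every $C^1$ minimizing map which satisfies the rank condition and the hypothesis on the boundary (Theorem 3). An example shows that the rank condition alone is not sufficient.

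The comparison maps are built by convex integration. That method, and its use to solve non-flat underdetermined systems in the class $C^1$, are due to Nash, Kuiper and Gromov [7; 5, §2.4]. The convex cone of variations, and the dependence of the multipliers on the direction in the second variation, come from McShane [8]. Nonlinear terms were used as a substitute for surjectivity, in a different way, by Avakov [9]. The new step is an imbedding theorem (Theorem 1) which removes an error of order $\delta$ from the equations exactly and determines the resulting change of the integrals to within $o(\delta)$.

## 1. The problem and its hypotheses

Let $\Omega\subset\mathbb R^n$ be bounded and open, with closure $K$, and let $dx$ be Lebesgue measure restricted to $\Omega$. By $C^1(K)$ we mean the Banach space of maps $u:\Omega\to\mathbb R^N$ which, with their first derivatives, extend continuously to $K$. An *element* is a point $z=(x,y,p)$ of $Z=\mathbb R^n\times\mathbb R^N\times\mathbb R^{N\times n}$. We write $z+W=(x,y,p+W)$ for a matrix $W$, and $ju=(x,u,Du)$. A map $\bar u\in C^1(K)$ is fixed, and $\bar z=j\bar u$.

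**A.** The functions $\phi:\mathfrak R\to\mathbb R^m$ and $f:\mathfrak R\to\mathbb R^{q+1}$ are of class $C^1$ on an open set $\mathfrak R\subset Z$. The map $\psi$, with values in $\mathbb R^{q+1}$, is of class $C^1$ near $\bar u$ in the space $C(K,\mathbb R^N)$. We put
$$I(u)=(I_0(u),\dots,I_q(u))=\psi(u)+\int_\Omega f(ju)\,dx .$$

**B.** A set $\Gamma\subset\partial\Omega$, possibly empty, is given as $\{x\in K:d(x)=0\}$, where $d\in C^1(\mathbb R^n)$ and $d\ge0$ on $K$. A map $u\in C^1(K)$ is *admissible* if $ju(K)\subset\mathfrak R$, $\phi(ju)=0$, and $u=\bar u$ on $\Gamma$. The map $\bar u$ is admissible.

**C.** The map $\bar u$ satisfies $I_1=\dots=I_q=0$, and minimizes $I_0$ among the admissible maps which satisfy these equations and are uniformly close to it.

A weak relative minimum is included by taking $\mathfrak R$ to be a small neighborhood of $\bar z(K)$.

Let $M=\{z\in\mathfrak R:x\in K,\ \phi(z)=0\}$. For $\xi\in\mathbb R^n$ define $\sigma(z,\xi):\mathbb R^N\to\mathbb R^m$ by
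$$\sigma(z,\xi)a=\phi_p(z)(a\otimes\xi).$$
We call $\xi$ *non-characteristic* at $z$ if this map is onto. The *rank condition* at $z$ is that some $\xi$ be non-characteristic. For $n=1$ this is the classical condition.

A *needle* at $z\in M$ consists of a unit vector $\xi$ and a continuous path $a:[0,1]\to\mathbb R^N$, with $a(0)=0$, such that each element $z+a(t)\otimes\xi$ lies in $M$ and has $\xi$ as a non-characteristic direction. Its *size* is $\max|a(t)|$, and its *vector* is $-\sigma(z,\xi)a(1)$.

The element $z$ is *non-flat* if, for every $\epsilon>0$, the vectors of the needles at $z$ of size less than $\epsilon$ span $\mathbb R^m$. It is *two-sided* if, for every $\epsilon>0$, they span $\mathbb R^m$ positively, that is, with nonnegative coefficients.

If $\xi$ is non-characteristic, the set $\{a:\phi(z+a\otimes\xi)=0\}$ is near $0$ a manifold of dimension $N-m$. Thus $z$ is certainly non-flat if, for one such $\xi$, no neighborhood of $0$ in this manifold lies in a hyperplane of $\mathbb R^N$. Non-flatness implies the rank condition and the inequality $N>m$.

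**D.** Every element of $M$ is non-flat.

**E.** Let $\Gamma_0$ be the compact set of $x\in\Gamma$ for which $\sigma(\bar z(x),Dd(x))$ is not onto. Either $\Gamma_0$ is empty, or $\bar z(x)$ is two-sided for all $x\in K$ near $\Gamma_0$.

We denote by $\mathfrak V$ the space of $v\in C^1(K)$ which vanish on $\Gamma$ and near $\Gamma_0$, and we put $Pv=\phi_y(\bar z)v+\phi_p(\bar z)Dv$. Neighborhoods of subsets of $K$ are taken in $K$.

## 2. The imbedding theorem

Hypothesis C is not used in this section. We first extend a needle to nearby elements and nearby equations.

Let $(\xi,a)$ be a needle at $z_*$, and let $S(t)$ be a continuous right inverse of $\sigma(z_*+a(t)\otimes\xi,\xi)$. Let $z$ lie in a small closed ball $O$ about $z_*$, and let $\Phi$ be $C^1$-close to $\phi$ near the path of the needle. The map
$$e\mapsto e-\Phi\big(z+(a(t)+S(t)e)\otimes\xi\big)+\Phi(z)$$
is then a contraction of a small ball in $\mathbb R^m$, uniformly in $t$. Its fixed point defines $A^\Phi(z,t)=a(t)+S(t)e$, and
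$$\Phi(z+A^\Phi(z,t)\otimes\xi)=\Phi(z),\qquad A^\Phi(z,0)=0,\qquad A^\phi(z_*,t)=a(t).\tag{2.1}$$
By the implicit function theorem, $A^\Phi$ and its $z$-derivatives are continuous in $(z,t)$ and are bounded independently of $\Phi$. The same holds for its derivatives with respect to parameters on which $\Phi$ depends with bounded continuous derivatives. Moreover $A^\Phi\to A^\phi$ uniformly as $\Phi\to\phi$.

A *simple field* consists of these data and a $C^1$ function $c\ge0$ supported in the interior of $O$. Its *size* is $\max|A^\phi|$. Its *trace* is the compact subset of $\mathfrak R$ formed by the elements $z+A^\phi(z,t)\otimes\xi$. Its *excess operator* assigns to a $C^1$ function $g$ the continuous function
$$Eg(z)=c(z)\,[\,g(z+W)-g(z)-g_p(z)W\,],\qquad W=A^\phi(z,1)\otimes\xi .$$
In particular $E\phi(z)=-c(z)\sigma(z,\xi)A^\phi(z,1)$.

A *field* is a finite collection of simple fields whose functions $c$ have disjoint supports. Its excess operator is the sum of theirs, its size is the largest of theirs, and its trace is the union of theirs. A *list* is a finite sequence of fields, with excess operators $E_1,\dots,E_r$. It *spans* on a set if $E_1\phi,\dots,E_r\phi$ span $\mathbb R^m$ at each point of that set.

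**LEMMA 2.1.** *Let $M_2\subset M_1$ be compact subsets of $M$, the elements of $M_2$ being two-sided, and let $\epsilon>0$. There is a list, the sum of whose sizes is less than $\epsilon$, which spans on $M_1$ and spans positively on $M_2$.*

Put $r=2m^2\,2^{\dim Z}$. At each $z\in M_1$ choose $2m^2$ needles of size less than $\epsilon/r$, repetitions being allowed, whose vectors span, and span positively if $z\in M_2$. This number suffices by Carathéodory's theorem, applied to the coordinate vectors and their negatives. The bound on the size and the spanning property persist for the extended needles in a small open ball $O_z$. We take $O_z$ disjoint from $M_2$ when $z\notin M_2$.

Divide $Z$ into congruent closed cubes, so small that each cube meeting $M_1$, after enlargement by the factor $3/2$, lies in some $O_z$. Attach to that cube the $2m^2$ needles of $z$, and a function $c$ which is positive on the cube and supported in its enlargement. Cubes whose integer coordinates agree modulo 2 have disjoint enlargements. The simple fields can therefore be grouped into at most $r$ fields, and these form the required list. ∎

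The next lemma gives a function $\Phi_0(z,s)$ whose zeros can be carried, by $r$ successive oscillations of mean zero, exactly into the zeros of a prescribed perturbation of $\phi$. In this lemma and the following one, only the values of $\phi$ and $f$ near a fixed compact subset of $\mathfrak R$ matter. We accordingly treat them as $C^1$ functions of compact support on $Z$.

**LEMMA 2.2.** *Fix a list of $r$ fields and a constant $L>0$. Let $\delta$ be small, let $0<\eta\le\delta^2$, and let $H:Z\to\mathbb R^m$ satisfy $\|H\|_{C^1}\le\delta$. For $z\in Z$ and $s\in[0,L\delta]^r$ there are $C^1$ functions $\Phi_0(z,s),\dots,\Phi_r(z,s)$ and continuous matrix functions $\gamma_1(z,s,\tau),\dots,\gamma_r(z,s,\tau)$, of period 1 and mean zero in $\tau$, such that*
$$\Phi_r=\phi+H,\qquad \Phi_i(z+\gamma_i(z,s,\tau),s)=\Phi_{i-1}(z,s).\tag{2.2}$$
*They have the following properties, in which $O$ and $o$ refer to $\delta\to0$ and are uniform in $z,s,\tau,\eta,H$.*

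(a) *The function $\gamma_i$ vanishes if $s_i=0$, and also if $z$ is outside the supports of the $i$th field. On the support of one of its simple fields, with direction $\xi$, it has the form $a\otimes\xi$, its norm is at most the size of the field plus $o(1)$, and $z+\gamma_i$ is within $o(1)$ of the trace.*

(b) *We have $\|\Phi_i(\cdot,s)-\phi\|_{C^1}=o(1)$ and $\partial_s\Phi_i=O(1)$. Wherever $s_i\ge\eta^2$, we have $\partial\Phi_0/\partial s_i=E_i\phi+o(1)$.*

(c) *We have $\int_0^1|\gamma_i|\,d\tau=O(\delta)$ and $\int_0^1 f(z+\gamma_i)\,d\tau=f(z)+s_iE_if(z)+o(\delta)$.*

We use descending induction on $i$. Suppose that $\Phi_i$ is independent of $s_1,\dots,s_i$ and satisfies the first two estimates in (b). Suppose also that $\partial\Phi_i/\partial s_k=E_k\phi+o(1)$ for $k>i$, wherever $s_k\ge\eta^2$. These assumptions hold for $i=r$.

On the support of each simple field of the $i$th field, write $A(z,s,t)=A^{\Phi_i(\cdot,s)}(z,t)$. For $0\le\omega<1$ let $h(\omega,\tau)$ have period 1 in $\tau$, with
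$$h(\omega,\tau)=\min\{1,\ \eta^{-3}(\omega-2|\tau|)_+\}\qquad(|\tau|\le\tfrac12).$$
The mean of $A(z,s,h(s_ic(z),\tau))\otimes\xi$ over a period is
$$G(z,s)=\int_0^{s_ic(z)}A\big(z,s,\min\{1,\nu/\eta^3\}\big)\,d\nu\otimes\xi .$$
Extended by zero, $G$ is of class $C^1$. Direct differentiation shows that $G$, $\partial_zG$, and $\partial G/\partial s_k$ for $k\ne i$, are $O(\delta)$, while
$$\partial G/\partial s_i=c\,A\big(z,s,\min\{1,s_ic/\eta^3\}\big)\otimes\xi .$$
This last expression is bounded. If $s_i\ge\eta^2$, then either $s_ic\ge\eta^3$ or $c\le\eta$, and so it equals $cA^\phi(z,1)\otimes\xi+o(1)$.

The map $z'\mapsto z'+G(z',s)$ is thus a diffeomorphism of $Z$. It fixes all points outside the supports and moves the others by $O(\delta)$, so it maps each support onto itself. Its inverse $z'=z'(z,s)$ satisfies
$$z'=z+O(\delta),\qquad \partial_zz'=\mathrm{id}+O(\delta),\qquad \partial_sz'=-\partial_sG(z',s)+O(\delta).$$
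Define
$$\Phi_{i-1}(z,s)=\Phi_i(z',s),\qquad \gamma_i=A\big(z',s,h(s_ic(z'),\tau)\big)\otimes\xi-G(z',s).$$
Then $\gamma_i$ has mean zero and $z+\gamma_i=z'+A\otimes\xi$. This gives (a), and with (2.1) it gives (2.2). The chain rule gives the inductive assumptions for $\Phi_{i-1}$. In particular, if $s_i\ge\eta^2$, then
$$\partial\Phi_{i-1}/\partial s_i=-c\,\sigma(z,\xi)A^\phi(z,1)+o(1)=E_i\phi+o(1).$$

Finally, $h$ differs from 0 on a part of the period of length $s_ic(z')$, and lies strictly between 0 and 1 on a part of length at most $\eta^3$. This proves the first estimate in (c). With $W=A(z',s,1)\otimes\xi$, it also shows that
$$\int_0^1f(z+\gamma_i)\,d\tau=f(z')+s_ic(z')\,[f(z'+W)-f(z')]+O(\eta^3)$$
and that $G(z',s)=s_ic(z')W+O(\eta^3)$. Since $f(z')=f(z)-f_p(z')G(z',s)+o(\delta)$, the second estimate follows. ∎

We now pass from elements to maps. Fix a compact neighborhood $K_0$ of $\Gamma_0$, taken empty if $\Gamma_0$ is empty. The set $\Gamma_1=\Gamma\setminus\operatorname{int}K_0$ is compact and does not meet $\Gamma_0$. Choose $\beta>0$ so that $z\in\mathfrak R$, and $Dd(x)$ is non-characteristic at $z$, whenever $x\in K$ is within $\beta$ of $\Gamma_1$ and $|z-\bar z(x)|\le2\beta$.

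Let $B$ be a compact subset of a Euclidean space. A *family* is a continuous map $b\mapsto u_b$ from $B$ to $C^1(K)$ such that $u_b=\bar u$ on $\Gamma$ and on a neighborhood of $K_0$ independent of $b$. We omit the subscript; all estimates are uniform in $b$. For $\theta\in\mathbb R^r$ we write $E_\theta=\sum\theta_iE_i$.

**LEMMA 2.3.** *Let a list span on a compact set $Z_*\subset\mathfrak R$. Let $\theta:K\times B\to(0,\infty)^r$ be continuous, with $E_\theta\phi(\bar z)=0$ for $x$ in a neighborhood of $K_0$. For every $\epsilon>0$ there are $\kappa,\delta_*\in(0,1)$ with the following property.*

*Let $0<\delta\le\delta_*$, and let $u$ be a family such that*
$$ju\in Z_*,\qquad |\phi(ju)+\delta E_\theta\phi(ju)|\le\kappa\delta\ \text{ on }K,\qquad |ju-\bar z|\le\beta\ \text{ on }\Gamma.\tag{2.3}$$
*Let $\|H\|_{C^1}\le\kappa\delta$, with $H(\bar z)=0$ near $K_0$. Then for every $\zeta>0$ there is a family $u'$ such that:*

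1. *$|(\phi+H)(ju')|\le\zeta$ and $|u'-u|\le\zeta$.*
2. *$|Du'-Du|$ is at most $\epsilon$ on $\Gamma$, and at most $\epsilon$ plus the sum of the sizes on $K$.*
3. *$ju'$ lies in $\mathfrak R$, within $\epsilon$ of the union of $Z_*$ and the traces.*
4. *$\big|\int_\Omega[f(ju')-f(ju)]\,dx-\delta\int_{\Omega\setminus K_0}E_\theta f(ju)\,dx\big|\le\epsilon\delta$.*

Apply Lemma 2.2 with $L=2\max\theta_i$. The number $\eta$ will be taken as small as $\zeta$ requires. The symbols $O(\delta)$, $O(\eta)$ and $o(1)$ below are uniform in $u$ and $H$. There are three steps.

*Choice of the strengths $s$.* Let $V$ be an open neighborhood of $K_0$ on which $u=\bar u$, $H(\bar z)=0$ and $E_\theta\phi(\bar z)=0$, and such that $V\setminus K_0$ has measure at most $\kappa$. Choose a continuous $\rho:K\to[\eta,\delta]$ which equals $\delta$ outside $V$ and equals $\eta$ near $K_0$. Then, everywhere on $K$,
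$$|(\phi+H)(ju)+\rho E_\theta\phi(ju)|\le2\kappa\rho .$$
By (a) and (2.2), $\Phi_0(\cdot,0)=\phi+H$. Integrating (b) along the segment from $s=0$ to $s=\rho\theta$, we obtain for small $\delta$
$$|\Phi_0(ju,\rho\theta)|\le2\kappa\rho+o(1)\rho+O(\eta^2)\le3\kappa\rho .$$

Let $T(z)$ be a continuous right inverse of the matrix $(E_i\phi(z))$ on $Z_*$. Consider $s=\rho(\theta+T(ju)e)$ for $|e|\le6\kappa$. If $\kappa$ and $\delta$ are small, each $s_i$ lies in $[\eta^2,L\delta]$. By (b), the derivative of $\rho^{-1}\Phi_0(ju,s)$ with respect to $e$ is $\mathrm{id}+o(1)$. The contraction principle therefore gives a continuous $e(x,b)$ for which $\Phi_0(ju,s)=0$.

Multiply $s$ by a continuous cutoff function of $x$ which vanishes near $K_0$ and differs from 1 only where $\rho=\eta$. We then have
$$\Phi_0(ju,s)=O(\eta),\qquad s=0\ \text{near }K_0,\qquad \int_{\Omega\setminus K_0}|s-\delta\theta|\,dx=O(\kappa\delta).\tag{2.4}$$

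*The boundary layer.* This step is omitted if $\Gamma$ is empty. For $x$ near $\Gamma_1$, let $S$ be a continuous right inverse of $\sigma(ju,Dd)$. By the choice of $\beta$ it can be taken bounded independently of $u$. By (b) and the contraction principle, the equation
$$\Phi_0\big(ju+g\otimes Dd,\,(1-\tau)s\big)=\Phi_0(ju,s),\qquad 0\le\tau\le1,\tag{2.5}$$
has a unique small solution of the form $g=Se$. This solution $g(x,b,\tau)$ is continuous, is $O(\delta)$, and vanishes when $\tau=0$ or $s=0$. Extending it by zero near $K_0$, we define it for all $x$ near $\Gamma$.

Choose a smooth $\tilde g$ which is within $\eta$ of $g$ for $x$ near $\Gamma$, and which vanishes for $\tau=0$ and for $x$ near $K_0$. Let $\chi$ be smooth, with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For small $t>0$ put
$$u^0=u+\chi(d/\sqrt t)\int_0^{d}\tilde g\big(x,b,\chi(\nu/t)\big)\,d\nu,\qquad s^0=(1-\chi(d/t))\,s .$$
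The integrand vanishes for $\nu\ge2t$. Hence $u^0-u$ and $Du^0-Du-\tilde g(x,b,\chi(d/t))\otimes Dd$ tend uniformly to zero with $t$.

For small $t$, then, $u^0$ is a family, $|ju^0-ju|=O(\delta)$, and $s^0$ vanishes near $\Gamma\cup K_0$. By (2.4) and (2.5), $\Phi_0(ju^0,s^0)=O(\eta)$. Since $d>0$ in $\Omega$, we can also take $t$ so small that $\max|u^0-u|$ and the $L^1(\Omega)$ norms of $ju^0-ju$ and $s^0-s$ are at most $\eta$.

*The oscillations.* Suppose that a family $u^{i-1}$ satisfies $\Phi_{i-1}(ju^{i-1},s^0)=O(\eta)$. By (a),
$$\gamma_i(ju^{i-1},s^0,\tau)=\sum_\alpha g_\alpha(x,b,\tau)\otimes\xi_\alpha ,$$
where the sum runs over the simple fields of the $i$th field. At most one $g_\alpha(x,b,\cdot)$ is nonzero for each $(x,b)$. Each $g_\alpha$ is continuous, is periodic with mean zero, and vanishes for $x$ near $\Gamma\cup K_0$. Choose smooth $\tilde g_\alpha$ which are periodic with mean zero, vanish near $\Gamma\cup K_0$, and satisfy $\sum\max|\tilde g_\alpha-g_\alpha|\le\eta$. Put
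$$u^i=u^{i-1}+\frac1k\sum_\alpha\int_0^{k\,\xi_\alpha\cdot x}\tilde g_\alpha(x,b,\tau)\,d\tau .$$
The integrals are periodic in their upper limits. For large $k$, therefore, $|u^i-u^{i-1}|\le\eta$, and $ju^i$ is within $2\eta$ of
$$ju^{i-1}+\sum_\alpha g_\alpha(x,b,k\,\xi_\alpha\cdot x)\otimes\xi_\alpha .$$
At each $(x,b)$ this element is $ju^{i-1}+\gamma_i(ju^{i-1},s^0,\tau)$ for some $\tau$. Hence (2.2) gives $\Phi_i(ju^i,s^0)=O(\eta)$.

If $X(x,b,\tau)$ is continuous and periodic in $\tau$, then $\int X(x,b,k\,\xi_\alpha\cdot x)\,dx$ tends to $\int\!\int_0^1X\,d\tau\,dx$, uniformly in $b$. Apply this to each $\alpha$ separately and use (c). For large $k$ we obtain
$$\int|ju^i-ju^{i-1}|\,dx=O(\delta),\qquad \int[f(ju^i)-f(ju^{i-1})]\,dx=\int s^0_i\,E_if(ju^{i-1})\,dx+o(\delta).\tag{2.6}$$

Take $u'=u^r$. Assertion 1 holds for small $\eta$, because $\Phi_r=\phi+H$. Assertions 2 and 3 follow from (a) and the fact that $u'=u^0$ near $\Gamma$. By the first estimate in (2.6) and the uniform continuity of $E_if$, we may replace $ju^{i-1}$ by $ju$ in the last integral of (2.6), at a cost $o(\delta)$. Summing over $i$ and using (2.4), we bound the expression in assertion 4 by $O(\kappa\delta)+o(\delta)$. It remains to choose first $\kappa$, and then $\delta_*$, sufficiently small. ∎

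It is essential that $\zeta$ is independent of $\delta$. One application of the lemma makes the error as small as we please, and so we may pass at once to smaller needles, however weakly their vectors span.

**THEOREM 1.** *Assume A, B, D and E. Let a list span on $\bar z(K)$, and let $\theta:K\times B\to(0,\infty)^r$ be continuous. For small $\delta>0$ let $u_{\delta,b}\in C^1(K)$ depend continuously on $b$, and agree with $\bar u$ on $\Gamma$ and on a fixed neighborhood of $\Gamma_0$. Suppose that, uniformly as $\delta\to0$,*
$$ju_{\delta,b}\to\bar z,\qquad \phi(ju_{\delta,b})=-\delta E_\theta\phi(\bar z)+o(\delta).$$
*Then, for every $\epsilon>0$ and all sufficiently small $\delta$, there are admissible maps $\tilde u_b$, depending continuously on $b$ in $C^1(K)$, such that $|\tilde u_b-u_{\delta,b}|\le\epsilon\delta$ and*
$$\Big|I(\tilde u_b)-I(u_{\delta,b})-\delta\int_\Omega E_\theta f(\bar z)\,dx\Big|\le\epsilon\delta .$$

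Choose a compact neighborhood $K_1$ of $\Gamma_0$ on which $\bar z$ is two-sided and $u_{\delta,b}=\bar u$, together with its derivatives. The hypotheses force $E_\theta\phi(\bar z)=0$ there. Since $\Gamma_0\subset\partial\Omega$, we can choose $K_0\subset\operatorname{int}K_1$ with $\int_{K_0}|E_\theta f(\bar z)|\,dx\le\epsilon$. Both sets are taken empty if $\Gamma_0$ is empty.

Let $Z_0\subset\mathfrak R$ be a compact neighborhood of $\bar z(K)$ on which the list spans, and let $Z'$ be the union of $Z_0$ and the traces. Choose $\beta_0\in(0,\min\{\beta,\epsilon\})$ so that the compact set
$$Z''=\{z:x\in K,\ \operatorname{dist}(z,Z')\le\beta_0\}$$
lies in $\mathfrak R$. Put $\epsilon_k=2^{-k-3}\beta_0$.

The given list, with $Z_0$ and $\theta$, will serve at stage 0. For stage $k\ge1$ take a list from Lemma 2.1, with $M_1=M\cap Z''$, $M_2=\bar z(K_1)$, and sum of sizes less than $\epsilon_k$. By compactness it spans on $Z_k=\{z\in Z'':|\phi(z)|\le\alpha_k\}$ for some $\alpha_k\in(0,1/k)$.

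For this list there is a continuous $\theta^k(x)$, with positive components, such that the operator $E^k=E_{\theta^k}$ satisfies $E^k\phi(\bar z)=0$ on $K_1$. Indeed, positive spanning gives positive coefficients at any one point of $K_1$. They extend to a neighborhood because the vectors span, and a partition of unity joins the local choices.

Let $\kappa_k$ and $\delta_{*k}$ be the constants of Lemma 2.3 for the data of stage $k$ and the tolerance $\epsilon_k$. For $k\ge1$ choose a $C^1$ function $Q_k$ of compact support which vanishes on $\bar z(K_1)$ and is within $\kappa_k/2$ of $E^k\phi$ on $Z''$.

For small $\delta_0=\delta$, the family $u_{(0)}=u_{\delta,b}$ satisfies (2.3) for stage 0, and $|ju_{(0)}-\bar z|\le\beta/2$. Choose $\delta_k\le\delta_{*k}$ successively for $k\ge1$, so small that
$$\delta_k\|Q_k\|_{C^1}\le\kappa_{k-1}\delta_{k-1},\qquad \delta_k(\max|Q_k|+1)\le\alpha_k,\qquad \delta_k\big(\epsilon_k+|\Omega|\max|E^kf|\big)\le2^{-k}\epsilon\delta .$$
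Obtain $u_{(k+1)}$ from $u_{(k)}$ by Lemma 2.3, with $H=\delta_{k+1}Q_{k+1}$ and with $\zeta=\zeta_k\le\min\{\epsilon_k,\kappa_{k+1}\delta_{k+1}/2\}$.

We check that the construction can be continued. By assertion 3, $ju_{(1)}$ is within $\epsilon_0$ of $Z'$. Each stage $k\ge1$ moves the elements by at most $3\epsilon_k$, so they remain in $Z''$. On $\Gamma$ every stage moves them by at most $2\epsilon_k$, so they remain within $\beta$ of $\bar z$. By assertion 1 and the choice of $Q_{k+1}$, the elements of $u_{(k+1)}$ lie in $Z_{k+1}$ and satisfy
$$|\phi+\delta_{k+1}E^{k+1}\phi|\le\kappa_{k+1}\delta_{k+1}.$$
Thus (2.3) holds for stage $k+1$.

The same estimates show that the families converge in $C^1(K)$, uniformly in $b$. The limit $\tilde u_b$ is admissible, since $\alpha_k\to0$. We may take $\sum\zeta_k$ so small that neither $u$ nor $\psi(u)$ changes by more than $\epsilon\delta$ in all. Stage 0 changes $\int f\,dx$ by $\delta\int E_\theta f(\bar z)\,dx$, with an error at most $2\epsilon\delta+o(\delta)$. All later stages together change it by at most $\epsilon\delta$. As $\epsilon$ is arbitrary, the theorem follows. ∎

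## 3. The multiplier rule

We treat the first and second variations together. If $\phi,f,\psi$ are of class $C^2$, let $w$ be any member of $\mathfrak V$ with $Pw=0$ and $I'(\bar u)w=0$, and put
$$y^*=\tfrac12I''(\bar u)[w,w],\qquad e^*=\tfrac12\phi''(\bar z)[(w,Dw),(w,Dw)],$$
where the primes on $\phi$ refer to the variables $(y,p)$. If the data are only of class $C^1$, take $w$, $y^*$ and $e^*$ to be zero.

Let $\mathfrak C\subset\mathbb R^{q+1}\times C(K,\mathbb R^m)$ consist of all pairs
$$(y,e)=\Big(\alpha y^*+I'(\bar u)v+\int E_\theta f(\bar z)\,dx,\ \ \alpha e^*+Pv+E_\theta\phi(\bar z)\Big).\tag{3.1}$$
Here $\alpha>0$, $v\in\mathfrak V$, the list is any list which spans on $\bar z(K)$, and $\theta$ is continuous on $K$ with positive components. By Lemma 2.1, $\mathfrak C$ is not empty. It is a convex cone, since two lists can be joined into one.

**LEMMA 3.1.** *There are a vector $l\in\mathbb R^{q+1}$ with $l_0\ge0$ and a finite $\mathbb R^m$-valued Borel measure $\lambda$ on $K$, not both zero, such that $l\cdot y+\int e\cdot d\lambda\ge0$ for all $(y,e)\in\mathfrak C$.*

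Because the list in (3.1) spans, any small change of $e$ can be produced by a small change of $\theta$, and this changes $y$ only slightly. The projection of $\mathfrak C$ on the second factor is therefore an open convex cone. If it does not contain 0, we separate it from 0 by a measure $\lambda\neq0$ and take $l=0$.

Otherwise the projection is the whole space. Consider the convex cone
$$\mathfrak D=\{y+(t,0,\dots,0):(y,0)\in\mathfrak C,\ t\ge0\},$$
and suppose that it is all of $\mathbb R^{q+1}$. Then there are $2q+1$ pairs $(y,0)$ in $\mathfrak C$ with $y_0\le-1$, for which $(y_1,\dots,y_q)$ is in turn zero, each coordinate vector, and the negative of each coordinate vector. For $b\in B=[-1,1]^q$ give the first pair the weight 1, and give the two pairs belonging to the $k$th coordinate the weights $1\pm b_k/2$. The weighted sum is a pair $(y(b),0)$ with
$$y_0(b)\le-1,\qquad (y_1(b),\dots,y_q(b))=b .$$
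It has the form (3.1), with a fixed list and with $\alpha$, $v$, $\theta$ continuous in $b$. Put
$$u_{\delta,b}=\bar u+\sqrt{\alpha(b)\delta}\;w+\delta v(b).$$
By Taylor's formula,
$$\phi(ju_{\delta,b})=\delta(\alpha e^*+Pv)+o(\delta)=-\delta E_\theta\phi(\bar z)+o(\delta),$$
$$I(u_{\delta,b})=I(\bar u)+\delta(\alpha y^*+I'(\bar u)v)+o(\delta).$$
For small $\delta$, Theorem 1 yields admissible maps $\tilde u_b$, uniformly close to $\bar u$, with
$$|I(\tilde u_b)-I(\bar u)-\delta y(b)|\le\delta/2 .$$
The continuous map $b\mapsto b-\delta^{-1}(I_1,\dots,I_q)(\tilde u_b)$ sends $B$ into itself. At a fixed point, which exists by Brouwer's theorem, we have $I_1=\dots=I_q=0$ and $I_0(\tilde u_b)<I_0(\bar u)$. This contradicts C.

Hence there is an $l\ne0$ with $l\cdot y\ge0$ on $\mathfrak D$, and necessarily $l_0\ge0$. Put
$$\pi(e)=\inf\{l\cdot y:(y,e)\in\mathfrak C\}.$$
If $(y,e)$ and $(y',-e)$ lie in $\mathfrak C$, then $l\cdot y\ge-l\cdot y'$, so $\pi$ is finite. It is sublinear, and by the first remark of the proof it is bounded above near 0. The Hahn–Banach theorem gives a continuous linear functional which is at most $\pi$. We write it as $e\mapsto-\int e\cdot d\lambda$, and the lemma follows. ∎

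For such a pair $(l,\lambda)$ we put
$$\mu=dx+|\lambda|,\qquad F(x,y,p)=\frac{dx}{d\mu}(x)\;l\cdot f(x,y,p)+\frac{d\lambda}{d\mu}(x)\cdot\phi(x,y,p).$$

**THEOREM 2.** *Under hypotheses A to E there are constants $l_0\ge0,l_1,\dots,l_q$ and a finite $\mathbb R^m$-valued measure $\lambda$ on $K$, not all zero, such that $|\lambda|(\Gamma)=0$ and the following conditions hold.*

(I) *For every $v\in\mathfrak V$,*
$$\int_K\big(F_y(\bar z)v+F_p(\bar z)Dv\big)\,d\mu+l\cdot\psi'(\bar u)v=0 .$$

(II) *For $\mu$-almost every $x$, and every needle $(\xi,a)$ at $\bar z(x)$,*
$$F(\bar z+W)-F(\bar z)-F_p(\bar z)W\ge0,\qquad W=a(1)\otimes\xi .$$

*If $\phi,f,\psi$ are of class $C^2$, two further conditions hold.*

(III) *For $\mu$-almost every $x$, we have $F_{pp}(\bar z)[a\otimes\xi,a\otimes\xi]\ge0$ whenever $\xi$ is non-characteristic at $\bar z(x)$ and $\sigma(\bar z(x),\xi)a=0$.*

(IV) *For each $w\in\mathfrak V$ with $Pw=0$ and $I'(\bar u)w=0$, the multipliers can be chosen so that, in addition,*
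$$\int_KF''(\bar z)[(w,Dw),(w,Dw)]\,d\mu+l\cdot\psi''(\bar u)[w,w]\ge0 .$$

The inequality of Lemma 3.1 holds on the closure of $\mathfrak C$. This closure contains $\pm(I'(\bar u)v,Pv)$, which gives (I), and it contains $(y^*,e^*)$, which gives (IV).

The closure also contains $(\int\theta\,Ef(\bar z)\,dx,\ \theta\,E\phi(\bar z))$ for every single field and every continuous $\theta\ge0$. Hence, for each field,
$$\frac{dx}{d\mu}\,l\cdot Ef(\bar z)+\frac{d\lambda}{d\mu}\cdot E\phi(\bar z)\ge0\qquad\mu\text{-almost everywhere.}\tag{3.2}$$
The functions $(Ef(\bar z),E\phi(\bar z))$ form a subset of a separable space of continuous functions, so one exceptional set serves for all fields. Every needle at $\bar z(x)$ generates a simple field with $c(\bar z(x))=1$. This proves (II).

Under the hypotheses of (III) there is a curve $a(t)$ with $a(0)=0$, $a'(0)=a$ and $\phi(\bar z+a(t)\otimes\xi)=0$. Its short initial arcs are needles. Applying (II) to them, dividing by $t^2$ and letting $t\to0$, we obtain (III).

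It remains to show that $|\lambda|(\Gamma)=0$. Let $K_1$ be a compact neighborhood of $\Gamma_0$ on which $\bar z$ is two-sided, and take a list which spans positively on $\bar z(K_1)$. By compactness there is $c_0>0$ such that $\min_i\nu\cdot E_i\phi(\bar z(x))\le-c_0|\nu|$ for all $x\in K_1$ and $\nu\in\mathbb R^m$. Then (3.2) gives $|\lambda|\le C|l|\,dx$ on $K_1$. In particular $|\lambda|(\Gamma_0)=0$.

Next let $g$ be smooth and vanish near $\Gamma_0$. Let $\chi$ be smooth, of compact support, with $\chi(0)=0$ and $\chi'(0)=1$. Insert $v=t\chi(d/t)g$ in (I). As $t\to0$, $v$ tends uniformly to zero, while $Dv$ tends boundedly to $g\otimes Dd$ on $\Gamma$ and to zero elsewhere. Hence
$$\int_\Gamma\sigma(\bar z,Dd)g\cdot d\lambda=0 .$$
Since $\sigma(\bar z,Dd)$ is onto at each point of $\Gamma\setminus\Gamma_0$, the measure $\lambda$ vanishes on that set as well. ∎

The equation $|\lambda|(\Gamma)=0$ excludes trivial multipliers carried by the fixed boundary. When $\Gamma=\partial\Omega$, the constants $l$ and the restriction of $\lambda$ to the open set $\Omega$ are not all zero.

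## 4. Scope of the theory

We first show that for a generic system, hypothesis D reduces to the rank condition.

**THEOREM 3.** *Let $n\ge1$ and $N>m\ge1$. There is a residual set of functions $\phi$ in $C^\infty(\mathfrak R,\mathbb R^m)$, with the Whitney topology, which have the following property. For every problem with side condition $\phi=0$ satisfying A, B, C and E, the conclusions of Theorem 2 hold, provided the rank condition holds at each $\bar z(x)$, $x\in K$.*

Fix a unit vector $\xi$ and a division $a=(a',a'')$ of the coordinates of $\mathbb R^N$, with $a''\in\mathbb R^m$. Let $e_1$ be a coordinate vector of the group $a'$. Suppose that $\phi(z)=0$ and that the block $\sigma''$ of $\sigma(z,\xi)$ belonging to $a''$ is invertible. Put $G(a)=\phi(z+a\otimes\xi)$. The equation $G(te_1,g(t))=0$ defines a curve $g$ with $g(0)=0$. It yields small needles whose vectors are
$$-\sigma''\big(g(t)-tg'(0)\big).$$
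Thus $z$ is non-flat if $g''(0),\dots,g^{(k)}(0)$ span $\mathbb R^m$.

Differentiating the equation $j$ times, we find that $-\sigma''g^{(j)}(0)$ is the sum of $\partial_1^jG(0)$ and of terms which involve only $g'(0),\dots,g^{(j-1)}(0)$ and derivatives of $G$ containing a differentiation in $a''$. If the other derivatives of $\phi$ are held fixed, the correspondence
$$(\partial_1^2G(0),\dots,\partial_1^kG(0))\mapsto(g''(0),\dots,g^{(k)}(0))$$
is therefore a triangular diffeomorphism. The $m\times(k-1)$ matrices of rank less than $m$ form finitely many submanifolds of codimension at least $k-m$. Hence the $k$-jets for which $\phi=0$, $\sigma''$ is invertible, and these derivatives fail to span, form finitely many submanifolds of codimension at least $k$.

By Thom's transversality theorem [10], the smooth maps whose $k$-jets avoid a given submanifold of codimension greater than the dimension of the domain form a residual set. Take $k>\dim Z$, and intersect these sets over all divisions of the coordinates and over a countable dense set of $\xi$. For $\phi$ in the intersection, every zero which satisfies the rank condition is non-flat.

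Now replace $\mathfrak R$ by the open subset on which the rank condition holds. This subset contains $\bar z(K)$ and the path of every needle. Hypothesis D holds in it, and Theorem 2 applies. ∎

Since $k$ is arbitrary, flatness at a point where the rank condition holds is a degeneracy of infinite codimension. Second derivatives alone would not suffice for the theorem. For $n=N=2$, $m=1$ and $\phi_p$ of rank 2, the vanishing of $\phi_{pp}$ on all tangent matrices of rank one is the vanishing of a binary quartic in $\xi$. This imposes five conditions on a manifold of dimension seven, and so it can occur stably.

*Systems in Cauchy form.* Let $\Omega=\Omega'\times(0,1)$, and split $u$ into $u''$, with $m$ components, and $u'$. Consider
$$\partial_nu''=G(x,u,\partial_1u,\dots,\partial_{n-1}u,\partial_nu'),$$
where $G$ is of class $C^1$ and $u$ is prescribed for $x_n=0$ and $x_n=1$. These faces are non-characteristic. Hypothesis D holds if, for all fixed values of the other arguments, no nontrivial linear combination of the components of $G$ is affine in $\partial_nu'$ on an open set. Theorem 2 then applies, whether or not the initial value problem is well posed.

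*Inextensible fibres.* Let $e_1,\dots,e_m\in\mathbb R^n$ be independent, let $N>m$, and let $\phi_\alpha=|pe_\alpha|^2-1$, in the region where the vectors $pe_\alpha$ are independent. The case $n=m=2$, $N=3$ is that of a Chebyshev net in space. A direction $\xi$ is non-characteristic when no $\xi\cdot e_\alpha$ vanishes. The vector of a needle has the components $|a(1)|^2(\xi\cdot e_\alpha)^2$, so every element is non-flat and none is two-sided. If the fixed part of the boundary is transverse to the fibres, Theorem 2 applies, and $\lambda$ represents the tensions in them.

*A flat system for which the rule fails.* The example rests on small divisors, as in [11]. Let $K\subset\mathbb R^3$ be a toroidal shell, with angles $t=(t_1,t_2)$ and a third coordinate $\rho\in[-1,1]$. Take $\Gamma=\partial\Omega$, $N=3$, $m=2$, $q=0$, $\bar u=0$, and write $U=u_1+iu_2$. The side condition is
$$PU=\big(\partial_{t_1}+\alpha\,\partial_{t_2}+\tfrac i2+c(\rho)-b(\rho)\partial_\rho\big)U=0 .$$
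The function $c$ is smooth, real and even, with $c=0$ for $|\rho|\le\frac18$ and $c=1$ for $|\rho|\ge\frac14$. The function $b$ is odd, vanishes for $|\rho|\le\frac12$, and equals $e^{-1/(\rho-1/2)}$ for $\rho>\frac12$. The number $\alpha$ is irrational, and the nonzero numbers $\omega_k=k_1+\alpha k_2+\frac12$ satisfy $|\omega_k|<e^{-2|k|}$ for infinitely many $k\in\mathbb Z^2$. Such numbers $\alpha$ form a residual set. The rank condition holds everywhere, and the boundary is non-characteristic.

Let $\chi\not\equiv0$ be real, smooth and supported in $|\rho|<\frac18$, and put
$$I_0(u)=\int|Du|^2dx+\operatorname{Re}\int hU\,dt\,d\rho,\qquad h=\chi(\rho)\sum_ke^{-|k|}e^{-ik\cdot t}.$$
Fourier expansion shows that every solution of $PU=0$ vanishes for $|\rho|\le\frac18$. Hence $\bar u$ is the unique minimizer. We claim that (I) has no nontrivial solution $(l_0,\lambda)$, even among distributions in $\Omega$.

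In complex form, (I) reads $l_0\int hU\,dt\,d\rho+\lambda(PU)=0$ for all test functions $U$. Put $\lambda_k(g)=\lambda(g(\rho)e^{ik\cdot t})$. The choice $U=\chi e^{ik\cdot t}$ gives
$$i\omega_k\lambda_k(\chi)=-4\pi^2l_0\,e^{-|k|}\int\chi^2d\rho .$$
Since $\lambda_k(\chi)$ grows at most polynomially in $k$, we must have $l_0=0$. Consequently $(i\omega_k+c)\lambda_k+(b\lambda_k)'=0$.

For $\rho>\frac12$ this equation gives
$$b\lambda_k=Ce^{(1+i\omega_k)T},\qquad T(\rho)=\int_\rho^1\frac{d\nu}{b(\nu)} .$$
Each derivative of $T$ is $O(T^2)$ as $\rho\downarrow\frac12$. For a fixed test function $g$, the derivatives of $g(T-j)$ therefore grow at most polynomially in $j$. For suitable $g$, however, the value of $\lambda_k$ on $g(T-j)$ is a fixed nonzero multiple of $Ce^{(1+i\omega_k)j}$. Hence $C=0$, and the same argument applies for $\rho<-\frac12$.

Thus $\lambda_k$ is supported where $b$ vanishes to infinite order, and so $b\lambda_k=0$. It follows that $(i\omega_k+c)\lambda_k=0$. Every $\lambda_k$ is therefore zero, and $\lambda=0$, as claimed.

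Now add $(\partial_\rho u_3)^2+i(\partial_\rho u_3)^3$ to the side condition. At an element where $\partial_\rho u_3=\nu$, there are small needles with the vectors $s^2+i(3\nu s^2+s^3)$, and these span $\mathbb R^2$. Theorem 2 applies to the new system, although its linearization at $\bar u=0$ is unchanged. The theorem therefore could not have been obtained from any hypothesis on the linearized equations alone.

Three cases are not covered by our results: flat systems, such as $\det Du=1$ for $N=n$; systems which violate the rank condition, such as that of isometric immersions for $n\ge2$; and fixed boundaries which violate E.

---

**References**

[1] H. H. Goldstine, *A multiplier rule in abstract spaces*, Bull. Amer. Math. Soc. 44 (1938).

[2] L. A. Lusternik, Mat. Sbornik 41 (1934), 390–401; L. M. Graves, *Some mapping theorems*, Duke Math. J. 17 (1950), 111–114.

[3] W. Gross, Monatsh. Math. Phys. 27 (1916); M. Coral, *The Euler–Lagrange multiplier rule for double integrals*, Contributions to the Calculus of Variations 1931–1932, Chicago, 1933; L. M. Graves, *A multiplier rule for a class of two-dimensional variational problems*, Bull. Amer. Math. Soc. 65 (1959), 374–376.

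[4] M. Wagner, *Optimality conditions for multidimensional control problems with polyconvex gradient restrictions*, preprint, Leipzig, and the work cited there.

[5] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[6] M. V. Dolgopolik, *Exact augmented Lagrangians for constrained optimization problems in Hilbert spaces II: Applications*, arXiv:2305.03897.

[7] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. 60 (1954), 383–396; N. H. Kuiper, *On $C^1$-isometric imbeddings*, Indag. Math. 17 (1955); see also D. Spring, *Convex Integration Theory*, Birkhäuser, 1998.

[8] E. J. McShane, *On multipliers for Lagrange problems*, Amer. J. Math. 61 (1939), 809–819; *On the second variation in certain anormal problems of the calculus of variations*, Amer. J. Math. 63 (1941).

[9] E. R. Avakov, *Extremum conditions for smooth problems with equality-type constraints*, USSR Comput. Math. Math. Phys. 25 (1985).

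[10] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, 1973, Chapter II, §4.

[11] S. J. Greenfield and N. R. Wallach, *Global hypoellipticity and Liouville numbers*, Proc. Amer. Math. Soc. 31 (1972), 112–114.
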